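# The Approximation Threshold of Dynamic Recoverable Robust Timetabling with Limited Total Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic recoverable robustness model of Cicerone, Di Stefano, Schachtebeck and Schöbel, a timetable on an acyclic network has to withstand $\sigma$ source delays, each of size at most $\alpha$. We consider the case in which the recovery may postpone the events by at most $\Delta$ in total. If all activities last at least $L_{min}$, strict robustness raises the cost by a factor of at most $1+\alpha/L_{min}$. We determine how far this can be improved.

First, we compute the exact price of robustness for every bound on the out-degree. Equal slack on all activities attains it, which answers a question of those authors. Second, we compare with the cheapest robust timetable of the given instance. When $\sigma$ is part of the input, the approximation threshold is exactly $1+\alpha/(eL_{min})$, unless P = NP. For each fixed $\varepsilon>0$, the ratio $1+(1/e+\varepsilon)\alpha/L_{min}$ is achieved in polynomial time on every acyclic network. The ratio $1+(1/e-\varepsilon)\alpha/L_{min}$ is NP-hard to achieve, even if all in- and out-degrees are at most two.

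**Key words:** Recoverable robustness, timetabling, delay propagation, price of robustness, approximation algorithms.

## 1 Introduction

Slack times protect a timetable against delays, but passengers pay for them on every trip. A *strictly robust* timetable absorbs each delay on the activity where it arises. *Recoverable robustness* [14] asks for less: delays may spread, as long as the plan can be repaired with limited means.

Recoverable robust timetabling for a single delay is studied in [4]. The *dynamic* model of [5], which has the journal version [6], allows $\sigma$ successive delays. It limits either the number of postponed events or the sum of their delays. The NP-hardness result of [5] concerns the first limitation.

For the second limitation, [5] analyzes the algorithm that adds the same slack to every activity. Its price of robustness is bounded on linear graphs, and on trees in special cases. Whether another approach does better in the worst case is left open there. (Our comparisons refer to [5]; the full text of [6] was not available to us.) For fixed $\sigma$, listing all scenarios gives a linear program of polynomial size, in the spirit of linear recovery [14] and delay-robust event scheduling [3]. For arbitrary $\sigma$ on general networks, we know of no earlier guarantee beyond those obtained by padding all activities.

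In this paper we give tight bounds for the second limitation. Write $\rho=\alpha/L_{min}$.

- Compared with the best *non-robust* timetable, equal slack cannot be beaten in the worst case. This holds for every bound on the out-degree (Theorem 1).
- Compared with the best *robust* timetable, one can do much better. On general networks, equal slack guarantees only a factor of at least $1+\rho\sigma/(\sigma+1)$, which tends to $1+\rho$. We achieve $1+(1/e+\varepsilon)\rho$ for all $\sigma$, without any violation of the limit $\Delta$ (Theorem 2).
- If $\sigma$ is part of the input, the constant $1/e$ is optimal unless P = NP (Theorem 3).

The main obstacle is that source delays reinforce each other, so the total delay is not a submodular function of the delayed activities. Finding a worst scenario resembles budgeted out-tree problems [7]. Under a standard complexity assumption it admits no constant-factor approximation (Proposition 2). We show that the obstacle disappears when the benchmark uses slightly smaller source delays. A worst scenario can then be rebuilt from pieces with constantly many terminals.

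The decomposition into pieces follows the idea of $k$-restricted Steiner trees [2]. Using an approximate adversary inside the ellipsoid method is a known technique in robust optimization [10]. Our lower bound starts from maximum coverage [9]. That problem is also used in [16], for a different question: maximizing a project's makespan by delaying groups of activities.

Section 2 fixes the model and Section 3 determines the price of robustness. Section 4 presents the algorithm, and Section 5 the lower bounds.

## 2 The model

### 2.1 Notation and definitions

Let $G=(V,A)$ be a directed acyclic graph (DAG) of events and activities, in which every event is reachable from $v_1$. Each activity $a$ has a minimal duration $L_a\ge L_{min}>0$. A *timetable* is a vector $\pi\in\mathbb R^V$ with $\pi_{v_1}=0$ whose *slack times*

$$s_a(\pi)=\pi_v-\pi_u-L_a,\qquad a=(u,v)\in A,$$

are nonnegative. As in [5], its cost is one of

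$$\text{(P1)}\quad f(\pi)=\sum_{a=(u,v)\in A}w_a(\pi_v-\pi_u),\qquad\qquad \text{(P2)}\quad f(\pi)=\sum_{v\in V}w_v\pi_v .$$

Weights are nonnegative and costs are assumed to be positive. All results hold for both objectives. Input numbers are rational.

Given slack times $s\ge0$ and source delays $x\in\mathbb R^A_{\ge0}$, the earliest disposition timetable postpones event $v$ by

$$D_v(s,x)=\max\Big\{0,\ \max_{a=(u,v)}\big(D_u(s,x)+x_a-s_a\big)\Big\}=\max_{P}\big(x(P)-s(P)\big). \tag{1}$$

Here $P$ ranges over the paths ending in $v$, including the trivial one. The total delay is $\Phi(s,x)=\sum_v D_v(s,x)$.

For each $v$ with $D_v>0$, select one entering activity that attains the maximum in (1). These activities form a *critical forest* of out-trees, whose roots are the events with $D_v=0$. If $P_v$ is the path in this forest from a root to $v$, then $D_v=x(P_v)-s(P_v)$.

In the dynamic problem, each of $\sigma$ disturbances sets one entry of $x$ to a value in $[0,\alpha]$. After each disturbance there must be a feasible disposition timetable that is nowhere earlier than $\pi$ and has $\ell_1$-distance at most $\Delta$ from $\pi$. Thus we need $\Phi(s(\pi),x)\le\Delta$ for all $x\in[0,\alpha]^A$ with at most $\sigma$ nonzero entries.

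To restate this, take the budgeted uncertainty sets of [1] and define

$$U_\beta=\Big\{x\in[0,\beta]^A:\ \sum_a x_a\le\sigma\beta\Big\},\qquad W_\beta(s)=\max_{x\in U_\beta}\Phi(s,x).$$

By (1), $\Phi$ is convex in $x$. Hence the maximum is attained at a vertex $\beta\mathbf 1_S$ with $|S|\le\sigma$, and the requirement takes the following form.

**Definition 1.** A timetable $\pi$ is *robust* if $W_\alpha(s(\pi))\le\Delta$.

**Lemma 1.** *$W_\beta(s)$ is convex and nonincreasing in $s$, and nondecreasing in $\beta$. For $0\le\lambda\le\beta$,*

$$W_\beta(s+\lambda\mathbf 1)\le W_{\beta-\lambda}(s).$$

*Proof.* The first claims follow from (1). For the last one, note that $\beta|P\cap S|-s(P)-\lambda|P|\le(\beta-\lambda)|P\cap S|-s(P)$. □

### 2.2 Price of robustness and approximation ratio

We use three reference costs:

- NOM is the cost of a cheapest timetable $\pi^0$.
- OPT is the cost of a cheapest robust timetable.
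- STR is the cost of a cheapest timetable $\pi^{str}$ whose slack times are all at least $\alpha$.

Both $\pi^0$ and $\pi^{str}$ are found by linear programming, and $W_\alpha(s(\pi^{str}))=0$. Adding $\lambda\pi^0$ to a timetable, for $\lambda\ge 0$, raises every slack by at least $\lambda L_{min}$. Therefore

$$\mathrm{NOM}\le\mathrm{OPT}\le\mathrm{STR}\le(1+\rho)\,\mathrm{NOM}. \tag{2}$$

**Definition 2.** Consider an algorithm that always returns a robust timetable $\pi$. Its *price of robustness* on a class of instances is the supremum of $f(\pi)/\mathrm{NOM}$. Its *approximation ratio* is the supremum of $f(\pi)/\mathrm{OPT}$. The price of robustness of the class is the least price of any such algorithm.

## 3 The price of robustness with sum of delays as limitation

Fix $\alpha,\sigma,\Delta$ and $L_{min}$. The algorithm $\mathsf{Alg}^+_s$ of [5] returns a cheapest timetable whose slack times are all at least the number $s$. For $d\ge1$ and $0<s\le\alpha$, let

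$$\psi(y)=\sum_{i\ge0}d^{\,i}\,[y-is]_+,\qquad B_d(s)=\sum_{k=1}^{\sigma}\Big(\psi\big(k(\alpha-s)\big)-\psi\big(k(\alpha-s)-\alpha\big)\Big).$$

In an infinite $d$-ary tree with slack $s$ on every activity, $\psi(y)$ is the total delay caused by a delay $y$ at the root.

**Lemma 2.** *If all out-degrees are at most $d$, then $W_\alpha(s\mathbf 1)\le B_d(s)$. Equality holds for complete $d$-ary trees of depth at least $\sigma\alpha/s$.*

*Proof.* Fix a set of at most $\sigma$ activities delayed by $\alpha$. Passing to a critical forest preserves all event delays. Extending its components to infinite $d$-ary trees does not decrease the total.

Now insert the source delays in order of nondecreasing depth. When the $k$-th one is inserted on $(u,v)$, event $u$ has a delay $y\le(k-1)(\alpha-s)$, and no activity below $v$ is delayed yet. The total therefore grows by $\psi(y+\alpha-s)-\psi(y-s)$. Since $\psi$ is convex, this is at most the $k$-th term of $B_d(s)$. All these terms are nonnegative, which gives the bound.

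Delaying the first $\sigma$ activities of a path from the root gives equality in every step. No delay reaches depth $\sigma\alpha/s$. □

The function $B_d$ is continuous, and it is nonincreasing by Lemmata 1 and 2. It vanishes at $\alpha$ and tends to infinity as $s\to0$. So we may define

$$s^*_d=\min\{s\in(0,\alpha]:B_d(s)\le\Delta\}.$$

**Theorem 1.** *On DAGs of out-degree at most $d$, the price of robustness is exactly $1+s^*_d/L_{min}$, and $\mathsf{Alg}^+_{s^*_d}$ attains it. The lower bound already holds on trees.*

*Proof.* By Lemmata 1 and 2, $\mathsf{Alg}^+_{s^*_d}$ is robust. Its cost is at most that of $(1+s^*_d/L_{min})\pi^0$.

For the lower bound, let $0<s<s^*_d$ and $h=\lceil\sigma\alpha/s\rceil$. Take the complete $d$-ary tree of depth $n\ge h$ with all durations $L_{min}$. Let $f$ be the average time of the leaves. This is an objective of type (P2). It is also of type (P1), with weight $d^{-i}$ on the activities of level $i$. We have $\mathrm{NOM}=nL_{min}$.

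Average any robust timetable over the automorphisms of the tree. The cost is unchanged, and by convexity the result is robust. Its slack times depend only on the level. Call them $t_1,\dots,t_n$.

Each window $(t_{i+1},\dots,t_{i+h})$ is a robust choice of slack times for the complete tree of depth $h$, since that tree occurs as a subtree. The average of these $n-h+1$ windows is again robust, and its entries are at most $\sum_i t_i/(n-h+1)$. By Lemma 2, equal slack $s$ is not robust at depth $h$. Monotonicity gives $\sum_i t_i>(n-h+1)s$, so

$$\frac{\mathrm{OPT}}{\mathrm{NOM}}\ge1+\frac{n-h+1}{n}\cdot\frac{s}{L_{min}}.$$

Let $n\to\infty$, and then $s\to s^*_d$. □

For $d=1$, the value $s^*_1$ is the least equal slack that is robust on all linear graphs, that is, the value $s^*$ of [5, Theorem 5]. So no approach does better in the worst case, which settles the question of [5].

**Corollary 1.** *On all trees, and on all DAGs, the price of robustness is $1+s^*_\infty/L_{min}$, where*

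$$s^*_\infty=\max\Big\{\frac{\sigma\alpha}{\sigma+1},\ \alpha-\frac{2\Delta}{\sigma(\sigma+1)}\Big\}.$$

*Proof.* If $s\ge\sigma\alpha/(\sigma+1)$, then $B_d(s)=\sigma(\sigma+1)(\alpha-s)/2$ for every $d$. Otherwise $B_d(s)\ge d\,(\sigma(\alpha-s)-s)$, which is unbounded in $d$. Hence $\sup_d s^*_d=s^*_\infty$. □

## 4 Robust algorithms for arbitrary σ on an arbitrary DAG

From now on $\sigma$ is part of the input. We use three known results.

- **(T1)** In a digraph with nonnegative costs, a cheapest subgraph connecting a root to a fixed number of terminals can be found in polynomial time [8, 11].
- **(T2)** A nonnegative monotone submodular function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time [15].
- **(T3)** For a rational polyhedron defined by inequalities of known polynomial encoding length, emptiness and linear optimization are solvable in polynomial time with a separation oracle [12, Section 6.4].

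Fix an integer $q\ge4$ and put $\delta=1/q$.

### 4.1 Decomposing a scenario

In a rooted forest $T$, we count each node as its own ancestor. Let $j(u)$ be the number of ancestors of $u$, called its depth. For $X\subseteq T$, let ${\uparrow}X$ be the set of all ancestors of nodes in $X$.

**Lemma 3.** *There are a set $C\subseteq T$ and a partition of $C$ into blocks $X_1,\dots,X_m$ of size at most $q^2$ such that*

*(a) every $u\in T$ has an ancestor $z\in C$ with $j(z)\ge(1-\delta)j(u)$;*

*(b) $\sum_i|{\uparrow}X_i|\le(1+\delta)|T|$.*

*Proof.* Start with $C=\emptyset$ and scan the nodes by nonincreasing depth. If the current node $u$ does not yet satisfy (a), add to $C$ its ancestor $z$ of depth $\lceil(1-\delta)j(u)\rceil$. Reserve for $z$ the path from $z$ to $u$. This path has more than $\delta j(u)\ge\delta j(z)$ nodes.

The reserved paths are disjoint. Indeed, suppose that the path created by a later node $u'$ meets the path reserved for $z$. Then $z$ is an ancestor of $u'$, and $j(z)\ge(1-\delta)j(u)\ge(1-\delta)j(u')$. So $u'$ already satisfied (a), a contradiction. It follows that

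$$\sum_{z\in C}j(z)\le q|T|. \tag{3}$$

List $C$ in preorder as $z_1,z_2,\dots$. Put $N_1={\uparrow}\{z_1\}$ and $N_i={\uparrow}\{z_i\}\setminus{\uparrow}\{z_{i-1}\}$ for $i>1$. The descendants of a node are consecutive in preorder, so the sets $N_i$ are pairwise disjoint.

For $\tau\in\{0,\dots,q^2-1\}$, start a block at $z_1$ and at every $z_i$ with $i\equiv\tau\pmod{q^2}$. A block $X=\{z_i,\dots,z_k\}$ satisfies

$$|{\uparrow}X|\le j(z_i)+|N_{i+1}|+\dots+|N_k|,$$

and $j(z_1)=|N_1|$. The sum in (b) is thus at most $|T|+\sum_{i\equiv\tau}j(z_i)$. By (3), the average of this bound over $\tau$ is at most $|T|+q|T|/q^2=(1+\delta)|T|$. Some $\tau$ therefore satisfies (b). □

### 4.2 Finding a bad scenario

**Lemma 4.** *For fixed $q$, given slack times $s\ge0$, one can find in polynomial time a vector $x=(1-\delta)\alpha\mathbf 1_S\in U_\alpha$ such that*

$$\Phi(s,x)\ge(1-1/e)\,W_{(1-3\delta)\alpha}(s).$$

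*Proof.* Let $n=|V|$, $\beta=(1-\delta)\alpha$ and $\eta=\delta\beta/n$. Note that $\beta$ is a multiple of $\eta$.

*Rounding.* Round every slack up to a multiple of $\eta$, obtaining $\bar s$. The slack of any path grows by at most $\delta\beta$. Only paths containing a delayed activity matter in (1), so

$$W_{(1-\delta)\beta}(\bar s)\ge W_{(1-2\delta)\beta}(s)\ge W_{(1-3\delta)\alpha}(s). \tag{4}$$

*The state graph.* Build a digraph $H$ with a root $r$ and *states* $(v,y)$, where $v\in V$ and $y\in\{0,\eta,\dots,n\beta\}$. It has $O(qn^3)$ nodes. Join $r$ to every $(v,0)$ at cost 0. For each activity $a=(u,v)$, add the following arcs whenever both ends are states:

$$(u,y)\to(v,\,y-\bar s_a)\ \text{ at cost }0,\qquad (u,y)\to(v,\,y+\beta-\bar s_a)\ \text{ at cost }1.$$

Let $\mathrm{dist}(u,v)$ be the least $\bar s$-length of a path from $u$ to $v$ in $G$, or $\infty$ if there is none. For a set $X$ of states, define

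$$g(X)=\sum_{v\in V}\max\big(\{0\}\cup\{y-\mathrm{dist}(u,v):(u,y)\in X\}\big).$$

Suppose that a subgraph of $H$ connects $r$ to $X$, and let $S$ be the set of activities underlying its arcs of cost 1. A path from $r$ to $(u,y)$ in this subgraph projects to a path $P$ in $G$ with $\beta|P\cap S|-\bar s(P)\ge y$. Extending $P$ from $u$ to $v$ by a shortest path and using (1), we obtain

$$\Phi(s,\beta\mathbf 1_S)\ge\Phi(\bar s,\beta\mathbf 1_S)\ge g(X). \tag{5}$$

*The algorithm.* A *piece* is a nonempty set of at most $q^2$ states, all reachable from $r$ and all with $y>0$. Its cost is that of a cheapest subgraph connecting $r$ to it, a positive integer. There are polynomially many pieces, and (T1) computes their costs.

Let the value of a family of pieces be $g$ of its union. Each summand of $g$ is a maximum over the chosen pieces, so the value is monotone and submodular. Apply (T2) with budget $\lfloor(1+\delta)\sigma\rfloor$.

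Take the union of the connecting subgraphs of the selected pieces, and let $S$ be as above. Then $|S|\le(1+\delta)\sigma$. Since $(1-\delta)(1+\delta)\le1$, the vector $x=\beta\mathbf 1_S$ lies in $U_\alpha$. By (4) and (5), it remains to exhibit a family within the budget whose value is at least $W_{(1-\delta)\beta}(\bar s)$.

*A good family.* Let $(1-\delta)\beta\mathbf 1_{S^*}$ attain $W_{(1-\delta)\beta}(\bar s)$, with $|S^*|\le\sigma$. Let $D_v$ be the resulting delays, $F$ a critical forest, and $P_v$ its paths. Put $j(v)=|P_v\cap S^*|$. Then

$$0\le D_v=(1-\delta)\beta j(v)-\bar s(P_v)\ \le\ y_v:=\beta j(v)-\bar s(P_v)\le n\beta .$$

So each $(v,y_v)$ is a state, and the roots of $F$ have $y_v=0$. Each activity $(u,v)$ of $F$ gives an arc $(u,y_u)\to(v,y_v)$ of $H$. Its cost is 1 if the activity is in $S^*$, and 0 otherwise.

Let $T$ be the set of heads of the activities in $F\cap S^*$, with the ancestor relation inherited from $F$. This is a rooted forest with $|T|\le\sigma$, in which $u$ has depth $j(u)$. Every $u\in T$ has $y_u\ge D_u>0$.

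Apply Lemma 3 to $T$. A block $X_i$ gives the piece $\{(z,y_z):z\in X_i\}$. Following the paths $P_z$ connects this piece to $r$ at cost $|{\uparrow}X_i|$. By (b), the resulting family is within the budget.

Finally, let $D_v>0$. Then $j(v)\ge1$, and the last node of $T$ on $P_v$ has depth $j(v)$. By (a), $P_v$ contains a node $z\in C$ with $j(z)\ge(1-\delta)j(v)$. Therefore

$$y_z-\mathrm{dist}(z,v)\ge\beta j(z)-\bar s(P_v)\ge(1-\delta)\beta j(v)-\bar s(P_v)=D_v .$$

Summing over $v$, the family has value at least $\sum_vD_v=W_{(1-\delta)\beta}(\bar s)$. □

### 4.3 Computing the timetable

For a number $K$, let $\mathcal R_K$ be the set of robust timetables of cost at most $K$. It is a polyhedron. Besides the timetable constraints and $f(\pi)\le K$, it is described by the linear inequalities

$$\sum_{v\in V}\Big(x(P_v)-\sum_{a\in P_v}s_a(\pi)\Big)\le\Delta. \tag{6}$$

There is one for each vertex $x$ of $U_\alpha$ and each choice of paths $P_v$ ending in $v$. These inequalities have polynomial encoding length, and (6) is valid for every $x\in U_\alpha$.

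We apply the following *test* to a point $\pi$. If a timetable constraint or the cost bound fails, return that constraint. Otherwise compute $x$ by Lemma 4. If $\Phi(s(\pi),x)>\Delta$, return (6) for $x$ and the maximizing paths. If not, *accept* $\pi$. An accepted point is a timetable with

$$f(\pi)\le K,\qquad W_{(1-3\delta)\alpha}(s(\pi))\le\frac{\Delta}{1-1/e}. \tag{7}$$

Such a timetable need not be robust. We repair it by mixing it with $\pi^{str}$. Fix a rational $\theta\in[1/e,\,1/e+\delta]$.

> **Algorithm** $\mathsf{Alg}^{mix}_q$
>
> INPUT: A timetabling instance and $\alpha,\sigma,\Delta$.
>
> 1. Compute $\pi^0$ and $\pi^{str}$.
> 2. For $i=0,\dots,q$, run the emptiness algorithm of (T3) on $\mathcal R_K$ with $K=(1+i\delta\rho)\mathrm{NOM}$, using the test as its oracle. Stop as soon as a point $\pi$ is accepted.
> 3. Return $\pi'=(1-\theta)(\pi+3\delta\rho\,\pi^0)+\theta\,\pi^{str}$.

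**Theorem 2.** *Fix $\varepsilon>0$ and an integer $q\ge\max\{4,5/\varepsilon\}$. On every DAG and for all $\alpha,\sigma,\Delta$, algorithm $\mathsf{Alg}^{mix}_q$ returns in polynomial time a robust timetable $\pi'$ with*

$$f(\pi')\le\Big(1-\frac1e\Big)\mathrm{OPT}+\frac1e\,\mathrm{STR}+\varepsilon\rho\,\mathrm{NOM}\ \le\ \Big(1+\Big(\frac1e+\varepsilon\Big)\rho\Big)\mathrm{OPT}.$$

*Proof.* Until a point is accepted, every answer of the test is a correct separation answer, both for $\mathcal R_K$ and for the empty polyhedron. Each run therefore takes polynomial time. A run without acceptance must report emptiness, and then $\mathcal R_K$ is indeed empty.

Hence a point is accepted at the latest for the first $K\ge\mathrm{OPT}$. By (2), such a $K$ is tried, and

$$f(\pi)\le\mathrm{OPT}+\delta\rho\,\mathrm{NOM}.$$

Adding $3\delta\rho\,\pi^0$ raises every slack by at least $3\delta\alpha$. The vector $\pi'$ is a convex combination of timetables, and $W_\alpha(s(\pi^{str}))=0$. Lemma 1 and (7) give

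$$W_\alpha(s(\pi'))\le(1-\theta)\,W_{(1-3\delta)\alpha}(s(\pi))\le\frac{1-\theta}{1-1/e}\,\Delta\le\Delta .$$

So $\pi'$ is robust. By (2), $0\le\mathrm{STR}-\mathrm{OPT}\le\rho\,\mathrm{NOM}$. Consequently,

$$\begin{aligned}
f(\pi')&\le\mathrm{OPT}+\theta\,(\mathrm{STR}-\mathrm{OPT})+4\delta\rho\,\mathrm{NOM}\\
&\le\mathrm{OPT}+\tfrac1e\,(\mathrm{STR}-\mathrm{OPT})+5\delta\rho\,\mathrm{NOM}.
\end{aligned}$$

Both claimed inequalities follow from $5\delta\le\varepsilon$ and (2). □

Up to the error term, the algorithm thus collects a fraction $1-1/e$ of the saving that recovery offers over strict robustness. On trees the whole saving can be collected.

**Proposition 1.** *If $G$ is an out-tree, a cheapest robust timetable can be computed in polynomial time.*

*Proof.* We may assume $\sigma\le|A|$. Given $s$, the delay of $v$ under a scenario $\alpha\mathbf 1_S$ has the form $k\alpha-s(P)$, where $P$ ends in $v$ and $k\le|P|$. This leaves $O(|V|^2)$ possible values.

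For each event $v$, each such value and each budget, compute the largest total delay in the subtree of $v$. This is done bottom-up, adding one child at a time, splitting the budget, and deciding whether the activity entering that child is delayed. We obtain a worst scenario, hence an exact separation oracle for (6), and (T3) applies. □

## 5 The complexity of improving the approximation ratio

### 5.1 The constant 1/e is optimal

We use Feige's theorem [9] in its gap form. For every fixed $\gamma>1-1/e$, the following problem is NP-hard.

> **Gap Coverage**
>
> GIVEN: Sets $E_1,\dots,E_m$ on $N$ elements, and an integer $k\le m$.
>
> PROBLEM: Distinguish between the cases
> (i) some $k$ sets cover all elements;
> (ii) any $k$ sets cover at most $\gamma N$ elements.

We may assume that the sets are nonempty and that every element lies in some set. By duplicating all elements, we may also assume that $N$ exceeds any given constant.

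**Theorem 3.** *Fix positive rationals $\alpha$ and $L_{min}$, and $0<\varepsilon<1/e$. With $\sigma$ and $\Delta$ part of the input, it is NP-hard to distinguish between*

$$\mathrm{OPT}=\mathrm{NOM}\qquad\text{and}\qquad\mathrm{OPT}>\big(1+(1/e-\varepsilon)\rho\big)\mathrm{NOM}.$$

*This holds even if all durations equal $L_{min}$ and all in- and out-degrees are at most two.*

*Proof.* Choose rationals $0<\delta<\varepsilon/6$ and $\gamma\in(1-1/e,\,1-1/e+\delta]$. Given an instance of Gap Coverage, let $t=mN$ and $h=\lceil\log_2t\rceil$.

*The network.* It consists of five consecutive parts. In a binary tree we allow nodes with a single child.

1. A binary out-tree with root $v_1$ and $m$ leaves, all at depth $h$.
2. For each $i$, a path $Q_i$ of $t$ activities starting at the $i$-th leaf.
3. At the end of each $Q_i$, a binary out-tree with leaves $(i,z)$ for $z\in E_i$, all at depth $h$.
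4. For each element $z$, a binary in-tree with root $r_z$. Its leaves are the events $(i,z)$, all at depth $h$.
5. For each element $z$, a complete binary out-tree $Z_z$ with root $r_z$, depth $h'$, and $R=2^{h'+1}-1$ events.

Parts 1–4 have $O(t^2)$ events. Choose the least $h'$ for which $R$ is at least that number. The network has polynomial size and satisfies the degree bounds.

Every path meets at most one $Q_i$ and has at most $b=3h+h'=O(\log t)$ other activities. Taking $N$ large, we may assume

$$b\le\delta t,\qquad \delta N\ge1,\qquad \delta N\alpha\ge1.$$

All durations are $L_{min}$. Let $f$ be the average time of the $RN$ events in $Z=\bigcup_zZ_z$. This is of type (P2). It is also of type (P1): route weight $1/(RN)$ along a path from $v_1$ to each event of $Z$. Set

$$\sigma=kt,\qquad \Delta=\lceil RN\alpha t(\gamma+3\delta)\rceil\le RN\alpha t(\gamma+4\delta).$$

All paths from $v_1$ to a given event have the same length. Hence there is a timetable $\pi^0$ with zero slack everywhere. It is a cheapest timetable, and $\mathrm{NOM}\le(1+\delta)tL_{min}$.

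*Case (ii).* We show that $\pi^0$ is robust. Let $|S|\le kt$ and $y_i=|S\cap Q_i|/t$. Then $y$ lies in the polytope $\{y\in[0,1]^m:\sum_iy_i\le k\}$. Under $\alpha\mathbf 1_S$, each event of $Z_z$ has delay at most

$$\alpha b+\alpha t\max_{i:\,z\in E_i}y_i .$$

The function $\sum_z\max_{i:\,z\in E_i}y_i$ is convex. At a vertex of the polytope it counts the elements covered by at most $k$ sets. It is therefore at most $\gamma N$ on the whole polytope.

There are at most $R$ events outside $Z$, each with delay at most $2\alpha t$. The total delay is thus at most

$$RN\alpha t(\gamma+\delta)+2R\alpha t\le\Delta .$$

So $\mathrm{OPT}=\mathrm{NOM}$.

*Case (i).* Let $\pi$ be robust. Delay by $\alpha$ all activities on the $k$ paths $Q_i$ that belong to a cover. Each $v\in Z$ is reached from $v_1$ by a path with $t$ delayed activities and total slack $\pi_v-\pi^0_v$. Summing (1) over $Z$ gives

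$$\Delta\ge RN\big(\alpha t-(f(\pi)-\mathrm{NOM})\big).$$

Hence $f(\pi)-\mathrm{NOM}\ge\alpha t(1-\gamma-4\delta)\ge\alpha t(1/e-5\delta)$, and

$$\frac{\mathrm{OPT}}{\mathrm{NOM}}\ge1+\rho\,\frac{1/e-5\delta}{1+\delta}\ge1+\Big(\frac1e-6\delta\Big)\rho>1+\Big(\frac1e-\varepsilon\Big)\rho .\qquad□$$

**Corollary 2.** *Fix positive rationals $\alpha$ and $L_{min}$, and let $\sigma$ and $\Delta$ be part of the input. Unless P = NP, the infimum of the approximation ratios of polynomial-time robust algorithms is exactly*

$$1+\frac{\alpha}{e\,L_{min}}.$$

*This holds on all DAGs, and also on DAGs with in- and out-degrees at most two.*

*Proof.* Theorem 2 gives the upper bound. If an algorithm had ratio $1+(1/e-\varepsilon)\rho$, comparing the cost of its output with NOM would distinguish the two cases of Theorem 3. □

### 5.2 The smaller delays in Lemma 4 are needed

Lemma 4 compares its scenario with the worst case for delays of size $(1-3\delta)\alpha$. One might hope to compare with $W_\alpha$ itself. We show that then no constant factor is possible.

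In the group Steiner problem on trees, we are given a rooted tree with edge costs and $k$ groups of nodes. We seek a cheapest rooted subtree that meets every group. There is no polynomial-time $O(\log k)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$ [13].

**Proposition 2.** *Fix $0<c\le1$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm finds, for every instance and timetable $\pi$, a set $S$ with $|S|\le\sigma$ and $\Phi(s(\pi),\alpha\mathbf 1_S)\ge c\,W_\alpha(s(\pi))$.*

*Proof.* Take a group Steiner instance. After guessing the optimum within a factor of two, rounding the costs and subdividing the edges, we may assume unit costs. This loses only a constant factor. Let $n$ be the number of nodes of the resulting tree.

Direct the tree away from its root, and add an activity from a new event $v_1$ to the root. For each group, add $M=\lceil4n/c\rceil$ events, each entered from all members of the group. Give slack $\alpha$ to the tree activities and slack 0 to all others. These slack times are realized by any timetable that increases by more than $\alpha$ along every activity, with durations chosen accordingly.

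Under $\alpha\mathbf 1_S$, a tree node has delay $\alpha$ if its whole path from $v_1$ lies in $S$, and delay 0 otherwise. The delayed tree nodes thus form a rooted subtree, possibly empty, with at most $\sigma-1$ edges. If they meet $\kappa$ groups, the total delay lies between $\alpha M\kappa$ and $\alpha(M\kappa+n+\sigma)$.

By trying all $\sigma\le n$, we may assume that $\sigma-1$ is the optimal cost. Then $W_\alpha\ge\alpha Mk$, so the supposed algorithm gives

$$\kappa\ge ck-2n/M\ge ck/2.$$

Repeating with the remaining groups, we meet all of them in $O(\log k)$ rounds. This is an $O(\log k)$-approximation. □

## 6 Conclusions

We determined two limits for dynamic recoverable robust timetabling with the sum of delays as limitation. For the price of robustness, the equal-slack algorithm of [5] is optimal under every bound on the out-degree. For the approximation ratio with $\sigma$ part of the input, the threshold is $1+\alpha/(eL_{min})$ unless P = NP.

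The running time of our algorithm has an exponent of order $1/\varepsilon^2$, and we do not know whether a polynomial dependence on $1/\varepsilon$ is possible. Our decomposition also uses that all activities share the same bound $\alpha$. The threshold for activity-dependent bounds is not determined by our results.
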